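# Non-local Allen-Cahn systems: A short proof of existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Blank, Garcke, Sarbu and Styles that the mass conserving vector-valued Allen-Cahn variational inequality has a unique strong solution with unique Lagrange multipliers. As in their theorem, the domain is bounded and either convex or of class $C^{1,1}$, the initial datum is an $H^1$-function with values in the Gibbs simplex, and every phase has positive mass. The solution is the limit of approximations which satisfy all constraints exactly and solve heat equations with uniformly bounded right-hand sides. The multipliers are given by an explicit formula.

**Key words:** Allen-Cahn systems, non-local constraints, variational inequality, Lagrange multipliers, invariant convex sets, primal-dual active set method.

**AMS subject classification.** 35K55, 35K86, 49J40, 65K10

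## 1 Introduction

Phase field models of Allen-Cahn type [1] replace the boundaries between phases by layers whose width is proportional to a parameter $\varepsilon>0$. If $N$ phases share a bounded domain $\Omega\subset\mathbb R^d$, their local fractions form a vector $\mathbf u$ in the Gibbs simplex

$$\boldsymbol G:=\{\boldsymbol\xi\in\mathbb R^N\mid \boldsymbol\xi\ge\mathbf 0,\ \boldsymbol\xi\cdot\mathbf 1=1\},\qquad \mathbf 1=(1,\dots,1)^T.$$

With the multi-obstacle potential, the energy of a $\boldsymbol G$-valued function is

$$E(\mathbf u)=\int_\Omega\left(\tfrac{\gamma\varepsilon}{2}|\nabla\mathbf u|^2-\tfrac{\gamma}{2\varepsilon}\,\mathbf u\cdot\mathbf A\mathbf u\right)dx,$$

where $\gamma>0$ and $\mathbf A$ is a constant symmetric $N\times N$ matrix.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\mathbf L^2(\Omega)$, $|||\cdot|||$ for the spectral norm, and $\overline{\mathbf v}$ for the mean value of $\mathbf v$ over $\Omega$. Given masses $\mathbf m=(m^i)\in\boldsymbol G$ with $0<m^i<1$, we set

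$$\mathcal K:=\{\mathbf v\in\mathbf L^2(\Omega)\mid \mathbf v\in\boldsymbol G\text{ a.e.},\ \overline{\mathbf v}=\mathbf m\},\qquad \mathcal G^{\mathbf m}:=\mathcal K\cap\mathbf H^1(\Omega).$$

The mass conserving gradient flow of $E$ up to a time $T>0$ is the following problem.

$(\mathbf P_{\mathbf m})$ *Find $\mathbf u\in L^2(0,T;\mathcal G^{\mathbf m})\cap H^1(0,T;\mathbf L^2(\Omega))$ with prescribed initial value $\mathbf u_0\in\mathcal G^{\mathbf m}$ such that, for almost all $t$ and all $\boldsymbol\chi\in\mathcal G^{\mathbf m}$,*

$$\varepsilon(\partial_t\mathbf u,\boldsymbol\chi-\mathbf u)+\gamma\varepsilon(\nabla\mathbf u,\nabla(\boldsymbol\chi-\mathbf u))-\tfrac\gamma\varepsilon(\mathbf A\mathbf u,\boldsymbol\chi-\mathbf u)\ge0.\tag{1}$$

For convex or $C^{1,1}$ domains, Blank, Garcke, Sarbu and Styles [3, Theorem 2.2] proved that this problem has a strong solution with unique square integrable Lagrange multipliers. They penalize the constraint $\mathbf u\ge\mathbf 0$ and derive an energy estimate. They then bound in turn the projection, the mean value and the component sum of the penalty term, and pass to the limit by compactness. Uniqueness of the multipliers comes from a graph of interfaces. Without mass constraints, Rodrigues and Santos [13] had obtained strong solutions from linear parabolic theory, using a bounded penalization with a term for each subset of the components. For multipliers in related discrete and stationary problems see also [9, 14].

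Our proof rests on two observations.

- The heat semigroup preserves $\mathcal K$. If only the reaction term is projected, the approximate solutions stay in $\mathcal K$, and all a priori bounds reduce to the fact that the projection is nonexpansive. One Grönwall estimate then gives both convergence and uniqueness.
- The matrix $\operatorname{diag}(\mathbf u)-\mathbf u\mathbf u^T$ annihilates both local multipliers. This leaves an $N\times N$ linear system for the non-local one. The resulting formula gives uniqueness, measurability and integrability of all multipliers, and one test function gives the sign condition.

Thus no penalty term, Galerkin scheme or compact embedding is needed. The only parabolic theory we quote concerns the linear heat equation.

Both observations have antecedents. That invariance of a convex set yields regularity for variational inequalities goes back to Brezis and Stampacchia [7], see also [6]. Our projected reaction term is the vector field of the continuous gradient projection method [2, 4], whose trajectories are known to remain feasible. The matrix above is familiar from replicator dynamics, cf. [13, (4)], and small linear systems for volume multipliers occur in numerical schemes for smooth potentials [5]. From [3] we take the use of the fact that an $H^1$-function with finitely many values is constant.

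Section 2 contains the complete proof of the main result, Theorem 2.2. In Section 3, which is independent of it, we also shorten the proof of the local convergence result [3, Theorem 4.2] for the primal-dual active set method.

## 2 Existence theory

Throughout this section $\Omega$ is a bounded domain (in particular connected) which is convex or has a $C^{1,1}$ boundary. Let $S:=\{\boldsymbol\xi\in\mathbb R^N\mid\boldsymbol\xi\cdot\mathbf 1=0\}$, and let $\mathbf P_S$ be the orthogonal projection onto $S$. The formulation with multipliers $\boldsymbol\mu(x,t)\in\mathbb R^N$, $\boldsymbol\lambda(t)\in S$ and $\Lambda(x,t)\in\mathbb R$ reads

$$\varepsilon\partial_t\mathbf u-\gamma\varepsilon\Delta\mathbf u-\tfrac\gamma\varepsilon\mathbf A\mathbf u-\tfrac1\varepsilon(\boldsymbol\mu+\Lambda\mathbf 1+\boldsymbol\lambda)=\mathbf 0\quad\text{a.e. in }\Omega\times(0,T),\tag{2}$$

$$\mathbf u(0)=\mathbf u_0,\qquad \partial_\nu\mathbf u=\mathbf 0\quad\text{a.e. on }\partial\Omega\times(0,T),\tag{3}$$

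$$\mathbf u\cdot\mathbf 1=1,\quad\mathbf u\ge\mathbf 0,\quad\boldsymbol\mu\ge\mathbf 0\quad\text{a.e. in }\Omega\times(0,T),\tag{4}$$

$$\mathbf P_S(\overline{\mathbf u}-\mathbf m)=\mathbf 0,\quad(\boldsymbol\mu,\mathbf u)=0\quad\text{for almost all }t.\tag{5}$$

By (4) we have $\overline{\mathbf u}-\mathbf m\in S$, so the constraints on $\mathbf u$ say precisely that $\mathbf u(t)\in\mathcal K$. With

$$\mathbf B:=\tfrac{\gamma}{\varepsilon^2}\mathbf A,\qquad \mathcal R\mathbf u:=\partial_t\mathbf u-\gamma\Delta\mathbf u-\mathbf B\mathbf u,$$

equation (2) becomes $\varepsilon^2\mathcal R\mathbf u=\boldsymbol\mu+\Lambda\mathbf 1+\boldsymbol\lambda$.

We first treat the multipliers at a fixed time. For $\mathbf u\in\mathcal G^{\mathbf m}$ define

$$\mathbf M:=\operatorname{diag}(\mathbf u)-\mathbf u\mathbf u^T,\qquad \mathbf L(\mathbf u):=\int_\Omega\mathbf M\,dx,$$

so that

$$(\mathbf M\boldsymbol\xi)_i=u_i(\xi_i-\mathbf u\cdot\boldsymbol\xi).\tag{6}$$

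The matrix $\mathbf M$ is symmetric and $\mathbf M\mathbf 1=\mathbf 0$. Hence $\mathbf M$ and $\mathbf L(\mathbf u)$ have their range in $S$.

**Lemma 2.1** *For $\mathbf u\in\mathcal G^{\mathbf m}$ the map $\mathbf L(\mathbf u):S\to S$ is invertible.*

**Proof:** Let $\boldsymbol\xi\in S$ lie in the kernel and put $w:=\mathbf u\cdot\boldsymbol\xi\in H^1(\Omega)$. Then

$$0=\boldsymbol\xi\cdot\mathbf L(\mathbf u)\boldsymbol\xi=\int_\Omega\sum_{i=1}^Nu_i(\xi_i-w)^2,$$

so $w=\xi_i$ a.e. on $\{u_i>0\}$. These sets cover $\Omega$ up to a null set, so $w$ takes finitely many values. As $\nabla w=0$ a.e. on every level set, $w$ is constant. Each set $\{u_i>0\}$ has positive measure because $m^i>0$. Therefore $\xi_1=\dots=\xi_N$, and $\boldsymbol\xi=\mathbf 0$. □

**Lemma 2.2** *Let $\mathbf u\in\mathcal G^{\mathbf m}$ and $\mathbf g\in\mathbf L^2(\Omega)$. Then*

$$(\mathbf g,\boldsymbol\chi-\mathbf u)\ge0\quad\text{for all }\boldsymbol\chi\in\mathcal K\tag{7}$$

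*holds if and only if there are $\boldsymbol\mu\in\mathbf L^2(\Omega)$, $\boldsymbol\lambda\in S$ and $\Lambda\in L^2(\Omega)$ with*

$$\mathbf g=\boldsymbol\mu+\Lambda\mathbf 1+\boldsymbol\lambda,\qquad(\boldsymbol\mu,\mathbf u)=0,\qquad\boldsymbol\mu\ge\mathbf 0.\tag{8}$$

*In this case the multipliers are unique, namely*

$$\boldsymbol\lambda=\mathbf L(\mathbf u)^{-1}\int_\Omega\mathbf M\mathbf g,\qquad\Lambda=\mathbf u\cdot(\mathbf g-\boldsymbol\lambda),\qquad\boldsymbol\mu=\mathbf g-\Lambda\mathbf 1-\boldsymbol\lambda.\tag{9}$$

**Proof:** For $\boldsymbol\chi\in\mathcal K$ the difference $\boldsymbol\chi-\mathbf u$ has component sum zero and mean value zero. The two equations in (8) therefore imply

$$(\mathbf g,\boldsymbol\chi-\mathbf u)=(\boldsymbol\mu,\boldsymbol\chi)\quad\text{for all }\boldsymbol\chi\in\mathcal K.\tag{10}$$

Assume (8). Then (7) follows from (10). Moreover $u_i\mu_i=0$ a.e. for all $i$, so $\mathbf u\cdot\boldsymbol\mu=0$ and, by (6), $\mathbf M\boldsymbol\mu=\mathbf 0$. Applying $\mathbf M$ to the first equation in (8) and integrating gives the formula for $\boldsymbol\lambda$. Multiplying that equation by $\mathbf u$ gives the formula for $\Lambda$.

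Conversely, assume (7) and define the multipliers by (9). Then

$$\mathbf u\cdot\boldsymbol\mu=0\ \text{ a.e.},\qquad\int_\Omega\mathbf M\boldsymbol\mu=\mathbf 0.$$

Hence (10) holds, and only the sign of $\boldsymbol\mu$ remains to be checked. Fix $i$. Let $\mathbf v$ be the $i$-th unit vector on $\{\mu_i<0\}$, and let $\mathbf v=\mathbf u$ elsewhere. By Lemma 2.1 there is $\boldsymbol\xi\in S$ with $\mathbf L(\mathbf u)\boldsymbol\xi=\int_\Omega(\mathbf u-\mathbf v)$. Set

$$\boldsymbol\chi:=(1-s)\mathbf u+s(\mathbf v+\mathbf M\boldsymbol\xi),\qquad s:=(1+2|\boldsymbol\xi|)^{-1}.$$

Then $\boldsymbol\chi\cdot\mathbf 1=1$ and $\overline{\boldsymbol\chi}=\mathbf m$. By (6) we have $\mathbf M\boldsymbol\xi\ge-2|\boldsymbol\xi|\,\mathbf u$, so $\boldsymbol\chi\ge s\mathbf v\ge\mathbf 0$. Thus $\boldsymbol\chi\in\mathcal K$, and (7) and (10) yield

$$0\le(\boldsymbol\mu,\boldsymbol\chi)=s(\boldsymbol\mu,\mathbf v)+s\,\boldsymbol\xi\cdot\int_\Omega\mathbf M\boldsymbol\mu=s\int_{\{\mu_i<0\}}\mu_i .$$

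Hence $\mu_i\ge0$ a.e. □

We turn to the construction of $\mathbf u$. Let $H(t)=e^{t\gamma\Delta}$ be the Neumann heat semigroup, acting on each component, and consider the Hilbert space

$$\mathcal W:=\{\mathbf u\in H^1(0,T;\mathbf L^2(\Omega))\cap L^2(0,T;\mathbf H^2(\Omega))\mid\partial_\nu\mathbf u=\mathbf 0\}.$$

We use two standard linear facts.

**(H1)** The space $\mathcal W$ embeds into $C([0,T];\mathbf H^1(\Omega))$. For $\mathbf u_0\in\mathbf H^1(\Omega)$ and $\mathbf f\in L^2(0,T;\mathbf L^2(\Omega))$, the function $\mathbf u(t)=H(t)\mathbf u_0+\int_0^tH(t-s)\mathbf f(s)\,ds$ is the unique solution in $\mathcal W$ of $\partial_t\mathbf u-\gamma\Delta\mathbf u=\mathbf f$, $\mathbf u(0)=\mathbf u_0$. It satisfies

$$\|\mathbf u\|_{\mathcal W}\le C\big(\|\mathbf u_0\|_{\mathbf H^1}+\|\mathbf f\|_{L^2(0,T;\mathbf L^2)}\big).$$

See [6, Chapter III], together with the $H^2$-regularity of the Neumann problem on $C^{1,1}$ and convex domains [10, Chapters 2 and 3].

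**(H2)** $H(t)$ is an $L^2$-contraction which preserves non-negativity, constants and mean values, see [12, Chapter 4]. In particular $H(t)\mathcal K\subset\mathcal K$.

The set $\mathcal K$ is closed and convex in $\mathbf L^2(\Omega)$. Let $\mathbf P$ be the $\mathbf L^2$-projection onto it. For $\delta>0$ we consider the following regularized problem.

$(\mathbf P^\delta_{\mathbf m})$ *Find $\mathbf u_\delta\in\mathcal W$ with $\mathbf u_\delta(0)=\mathbf u_0$ and*

$$\partial_t\mathbf u_\delta-\gamma\Delta\mathbf u_\delta=\mathbf f_\delta:=\tfrac1\delta\big(\mathbf P(\mathbf u_\delta+\delta\mathbf B\mathbf u_\delta)-\mathbf u_\delta\big).\tag{11}$$

**Theorem 2.1** *Let $\mathbf u_0\in\mathcal G^{\mathbf m}$ and $b:=|||\mathbf B|||\,|\Omega|^{1/2}$. For every $\delta>0$ problem $(\mathbf P^\delta_{\mathbf m})$ has a solution with $\mathbf u_\delta(t)\in\mathcal K$ for all $t$. These solutions are bounded in $\mathcal W$ uniformly in $\delta$, and for almost all $t$*

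$$(\mathcal R\mathbf u_\delta,\boldsymbol\chi-\mathbf u_\delta)\ge-2b^2\delta\quad\text{for all }\boldsymbol\chi\in\mathcal K.\tag{12}$$

**Proof:** For $\mathbf v\in C([0,T];\mathbf L^2(\Omega))$ define

$$(\Phi\mathbf v)(t):=e^{-t/\delta}H(t)\mathbf u_0+\int_0^t\tfrac1\delta e^{-(t-s)/\delta}\,H(t-s)\,\mathbf P\big(\mathbf v(s)+\delta\mathbf B\mathbf v(s)\big)\,ds.\tag{13}$$

Since $\mathbf P$ and $H(t)$ are nonexpansive,

$$\|(\Phi\mathbf v-\Phi\mathbf w)(t)\|\le\big(\tfrac1\delta+|||\mathbf B|||\big)\int_0^t\|\mathbf v-\mathbf w\|\,ds.$$

So a power of $\Phi$ is a contraction, and $\Phi$ has a fixed point $\mathbf u_\delta$. Applying (H1) to $e^{t/\delta}\mathbf u_\delta$ shows that $\mathbf u_\delta$ solves $(\mathbf P^\delta_{\mathbf m})$.

The scalar weights in (13) are positive and have total mass one. By (H2), $\mathbf u_\delta(t)$ is therefore an average of elements of $\mathcal K$, and so lies in $\mathcal K$. Consequently $\mathbf P\mathbf u_\delta=\mathbf u_\delta$ and $|\mathbf u_\delta|\le1$, whence

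$$\|\mathbf f_\delta\|=\tfrac1\delta\|\mathbf P(\mathbf u_\delta+\delta\mathbf B\mathbf u_\delta)-\mathbf P\mathbf u_\delta\|\le\|\mathbf B\mathbf u_\delta\|\le b.$$

Now (H1) gives the uniform bound in $\mathcal W$. We also obtain $\|\mathcal R\mathbf u_\delta\|=\|\mathbf f_\delta-\mathbf B\mathbf u_\delta\|\le2b$.

Finally, $\mathbf z:=\mathbf u_\delta+\delta\mathbf B\mathbf u_\delta$ satisfies $\mathbf P\mathbf z=\mathbf u_\delta+\delta\mathbf f_\delta$ and $\mathbf P\mathbf z-\mathbf z=\delta\,\mathcal R\mathbf u_\delta$. The projection inequality $(\mathbf P\mathbf z-\mathbf z,\boldsymbol\chi-\mathbf P\mathbf z)\ge0$ thus gives

$$(\mathcal R\mathbf u_\delta,\boldsymbol\chi-\mathbf u_\delta)\ge\delta(\mathcal R\mathbf u_\delta,\mathbf f_\delta)\ge-2b^2\delta.\qquad\square$$

The main theorem follows by letting $\delta\to0$ and applying Lemma 2.2.

**Theorem 2.2** *Let $\Omega\subset\mathbb R^d$ be a bounded domain which is convex or has a $C^{1,1}$ boundary. Let $\mathbf u_0\in\mathbf H^1(\Omega)$ satisfy $\mathbf u_0\in\boldsymbol G$ a.e. and $\mathbf 0<\overline{\mathbf u_0}=\mathbf m<\mathbf 1$. Then (2)–(5) has exactly one solution $(\mathbf u,\boldsymbol\mu,\boldsymbol\lambda,\Lambda)$ with*

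$$\mathbf u\in L^\infty(0,T;\mathbf H^1(\Omega))\cap H^1(0,T;\mathbf L^2(\Omega))\cap L^2(0,T;\mathbf H^2(\Omega)),$$

$$\boldsymbol\mu\in L^2(0,T;\mathbf L^2(\Omega)),\qquad\boldsymbol\lambda\in L^2(0,T;S),\qquad\Lambda\in L^2(0,T;L^2(\Omega)).$$

*For almost all $t$ the multipliers are given by (9) with $\mathbf g=\varepsilon^2\mathcal R\mathbf u(t)$.*

**Proof:** Let $\mathbf v,\mathbf v'\in\mathcal W$ have values in $\mathcal K$ and initial value $\mathbf u_0$, and suppose that they satisfy (12) with parameters $\delta,\delta'\ge0$ respectively. We test each inequality with the other function and add. For $\mathbf w:=\mathbf v-\mathbf v'$ this gives $(\mathcal R\mathbf w,\mathbf w)\le2b^2(\delta+\delta')$, and hence

$$\tfrac12\tfrac{d}{dt}\|\mathbf w\|^2+\gamma\|\nabla\mathbf w\|^2\le|||\mathbf B|||\,\|\mathbf w\|^2+2b^2(\delta+\delta').$$

By Grönwall's inequality,

$$\max_{[0,T]}\|\mathbf v-\mathbf v'\|^2\le C(\delta+\delta').\tag{14}$$

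*Existence.* By (14), $\mathbf u_\delta$ converges in $C([0,T];\mathbf L^2(\Omega))$ as $\delta\to0$. By Theorem 2.1 the limit $\mathbf u$ belongs to $\mathcal W$, and the convergence is also weak in $\mathcal W$. Thus (3) holds, $\mathbf u\in C([0,T];\mathbf H^1(\Omega))$, and $\mathbf u(t)\in\mathcal G^{\mathbf m}$ for every $t$.

Fix $\boldsymbol\chi\in\mathcal K$ and integrate (12) over a measurable set $I\subset(0,T)$. In $L^2(0,T;\mathbf L^2(\Omega))$ we have $\mathcal R\mathbf u_\delta\rightharpoonup\mathcal R\mathbf u$ weakly and $\mathbf u_\delta\to\mathbf u$ strongly, so

$$\int_I(\mathcal R\mathbf u,\boldsymbol\chi-\mathbf u)\,dt\ge0.$$

As $I$ is arbitrary and $\mathcal K$ is separable, $\mathbf g:=\varepsilon^2\mathcal R\mathbf u(t)$ satisfies (7) for almost all $t$. By Lemma 2.2 the multipliers (9) then fulfill (2), (4) and (5).

The map $t\mapsto\mathbf L(\mathbf u(t))$ is continuous, and its values are invertible on $S$ by Lemma 2.1. Its inverse is therefore continuous and bounded on $[0,T]$. Since $|\mathbf u|\le1$, the formulas (9) define measurable functions with

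$$|\boldsymbol\lambda(t)|+\|\Lambda(t)\|+\|\boldsymbol\mu(t)\|\le C\|\mathcal R\mathbf u(t)\|.\tag{15}$$

The right-hand side belongs to $L^2(0,T)$, so the multipliers lie in the stated spaces.

*Uniqueness.* Any solution has $\mathbf u\in\mathcal W$ and, by Lemma 2.2, satisfies (12) with $\delta=0$. Hence $\mathbf u$ is unique by (14), and the multipliers are unique by (9). □

**Remark 2.1** *i) Integration by parts shows that $\mathbf u$ solves $(\mathbf P_{\mathbf m})$. The Grönwall argument applies equally to (1), so $(\mathbf P_{\mathbf m})$ has no other solution.*

*ii) The bound $\|\mathcal R\mathbf u_\delta\|\le2b$ survives the weak limit. By (15) the multipliers are therefore even bounded in time, with values in $\mathbf L^2(\Omega)$, $S$ and $L^2(\Omega)$ respectively.*

*iii) The matrix $\mathbf L(\mathbf u)$ is the Laplacian of the interface graph of [3], with weight $\int_\Omega u_iu_j$ on the edge $\{i,j\}$.*

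## 3 Primal-dual active set approach

Let $\Omega$ now be a triangulated polyhedral domain with nodes $j\in\mathcal J$. We denote by $S_h$ the continuous piecewise linear functions, by $(\cdot,\cdot)_h$ the lumped mass inner product, and by $(u_i)_j$ the value of $u_i$ at node $j$. Given $\mathbf u^{n-1}\in S_h^N$, the implicit Euler step of size $\tau$ in [3] asks for $(\mathbf u,\boldsymbol\mu,\boldsymbol\lambda,\Lambda)\in S_h^N\times S_h^N\times S\times S_h$ with

$$\big(\tfrac{\varepsilon^2}{\tau}(\mathbf u-\mathbf u^{n-1})-\gamma\mathbf A\mathbf u-\boldsymbol\mu-\Lambda\mathbf 1-\boldsymbol\lambda,\boldsymbol\varphi\big)_h+\gamma\varepsilon^2(\nabla\mathbf u,\nabla\boldsymbol\varphi)=0\quad\forall\,\boldsymbol\varphi\in S_h^N,\tag{16}$$

$$\mathbf u\cdot\mathbf 1=1,\qquad\overline{\mathbf u}=\mathbf m,\tag{17}$$

$$\mathbf u\ge\mathbf 0,\qquad\boldsymbol\mu\ge\mathbf 0,\qquad(\boldsymbol\mu,\mathbf u)_h=0.\tag{18}$$

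Fix $c>0$. From an iterate $(\mathbf u^k,\boldsymbol\mu^k)$ the primal-dual active set method forms the sets $\mathcal A_i:=\{j\in\mathcal J\mid c(u_i^k)_j<(\mu_i^k)_j\}$. The next iterate solves the linear system consisting of (16), (17) and

$$(u_i)_j=0\ \text{ for }j\in\mathcal A_i,\qquad(\mu_i)_j=0\ \text{ for }j\notin\mathcal A_i.\tag{19}$$

In [3] local convergence is deduced from semi-smooth Newton theory [11]. One can instead use the finite termination argument known for linear complementarity problems [8]. The kernel computation below follows [3, Theorem 4.1].

**Theorem 3.1** *Let $(\mathbf u,\boldsymbol\mu,\boldsymbol\lambda,\Lambda)$ solve (16)–(18), and let $\tau\gamma\sigma_{max}(\mathbf A)<\varepsilon^2$, where $\sigma_{max}(\mathbf A)$ is the largest eigenvalue of $\mathbf A$. Join two phases $i,l$ by an edge if $(u_i)_j(u_l)_j>0$ for some $j$, and assume that this graph is connected. If $(\mathbf u^k,\boldsymbol\mu^k)$ is sufficiently close to $(\mathbf u,\boldsymbol\mu)$, then the next iterate is well defined and equals $(\mathbf u,\boldsymbol\mu,\boldsymbol\lambda,\Lambda)$.*

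**Proof:** By (18) and closeness, $(u_i)_j>0$ implies $j\notin\mathcal A_i$, and $(\mu_i)_j>0$ implies $j\in\mathcal A_i$. So the exact solution satisfies (19) and solves the linear system.

Let $(\mathbf v,\boldsymbol\kappa,\boldsymbol\alpha,\beta)$ be the difference of two solutions of that system. We test the difference of the equations (16) with $\mathbf v$. The multiplier terms vanish by (17) and (19), and the condition on $\tau$ gives $\mathbf v=\mathbf 0$. Hence $\boldsymbol\kappa+\beta\mathbf 1+\boldsymbol\alpha=\mathbf 0$, and so $\alpha_i=-\beta_j$ whenever $(u_i)_j>0$. Connectedness and $\boldsymbol\alpha\in S$ give $\boldsymbol\alpha=\mathbf 0$. At every node some $(u_i)_j$ is positive, so $\beta=0$ and $\boldsymbol\kappa=\mathbf 0$. □
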